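\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\C}{\mathbb{C}}
\newcommand{\Sc}{\overline{S}}

\title{A Short Proof of the $S$-SDD Inclusion-Exclusion\\ Eigenvalue Localization Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cvetkovi\'c, Michailidou and Prodanovi\'c recently proved that, for a complex square matrix and a nonempty proper subset $S$ of its index set, every eigenvalue lies inside an inclusion region and outside an exclusion region attached to the same pair of indices $i\in S$, $j\notin S$. We give a shorter proof of this theorem, under the same hypotheses and with no division into cases. Two rows of the eigenvalue equation are written as a homogeneous $2\times2$ system with a nonzero solution. Its determinant vanishes, and the inclusion and the exclusion follow by reading this identity in its two directions. The corresponding localization theorem for regular matrix polynomials is an immediate consequence.
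\end{abstract}

\noindent\textbf{Keywords:} eigenvalue localization; $S$-strict diagonal dominance; exclusion region; matrix polynomial

\section{Introduction}

An eigenvalue localization theorem confines the spectrum of a matrix to a region that can be read off from its entries. The model is the disk theorem of Ger\v sgorin \cite{Ger}, whose proof uses one row of the eigenvalue equation. Regions built from pairs of rows were found by Brauer \cite{Bra} and by Dashnic and Zusmanovich \cite{DZ}. Cvetkovi\'c, Kosti\'c and Varga \cite{CKV} extended the latter by splitting the indices into a subset $S$ and its complement. Their regions, the CKV sets, correspond to $S$-strictly diagonally dominant ($S$-SDD) matrices. The book \cite{Var} surveys this theory.

The entries of a matrix can also show where eigenvalues are absent, a theme that goes back to Schneider \cite{Sch}. Melman \cite{Mel} cut exclusion disks out of the individual Ger\v sgorin disks. Analogous results were obtained by Li, Li and Li \cite{LLL} for the Brauer set and by Zhao and She \cite{ZS} for the Dashnic-Zusmanovich set.

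For the CKV sets this step was taken by Cvetkovi\'c, Michailidou and Prodanovi\'c \cite[Theorem~3.1]{CMP}. Their proof, the only earlier one known to us, derives the inclusion and the exclusion by separate estimates. It then proves both again for eigenvectors that vanish on one part of the partition.

The aim of this note is to obtain the whole theorem from a single identity $\alpha\delta=\beta\gamma$. The theorem, and the choice of the two rows to be used, are those of \cite{CMP}. Our contribution is to eliminate the two leading components of the eigenvector \emph{before} taking absolute values, after which only four numbers have to be estimated.

Section~2 fixes the notation and Section~3 contains the proof, which relies on no earlier localization result. Section~4 compares it with previous arguments. Section~5 comments on the form of the localization set, Section~6 treats matrix polynomials, and Section~7 concludes.

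\section{Preliminaries}

Let $A=[a_{ij}]\in\C^{n\times n}$ have spectrum $\sigma(A)$. Our notation largely follows \cite{CMP}:
\begin{itemize}
\item[---] $N:=\{1,\dots,n\}$, and $\Sc:=N\setminus S$ for $S\subseteq N$;
\item[---] $r_i^T:=\sum_{p\in T\setminus\{i\}}|a_{ip}|$ for $i\in N$ and $T\subseteq N$, and $r_i:=r_i^N$;
\item[---] $s_+:=\max\{0,s\}$ for real $s$.
\end{itemize}
The inclusion region and the exclusion region of a pair $i\in S$, $j\in\Sc$ are
\begin{align*}
W_{ij}^S(A)&:=\Big\{z\in\C:\ \big(|z-a_{ii}|-r_i^S\big)_+\big(|z-a_{jj}|-r_j^{\Sc}\big)_+\le r_i^{\Sc}\,r_j^S\Big\},\\
\Psi_{ij}^S(A)&:=\Big\{z\in\C:\ \big(|z-a_{ii}|+r_i^S\big)\big(|z-a_{jj}|+r_j^{\Sc}\big)<\big(2|a_{ij}|-r_i^{\Sc}\big)_+\big(2|a_{ji}|-r_j^S\big)_+\Big\}.
\end{align*}
For $S=N$ there are no such pairs, and one uses Melman's set
\[
\Omega(A):=\bigcup_{i\in N}\Big\{z\in\C:\ |z-a_{ii}|\le r_i\ \text{ and }\ |z-a_{kk}|\ge 2|a_{ki}|-r_k\ \text{ for all }k\ne i\Big\}.
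\]

\section{The $S$-SDD inclusion-exclusion theorem}

\begin{theorem}[{\cite[Theorem~3.1]{CMP}}]\label{main}
For every $A\in\C^{n\times n}$ and every $S$ with $\emptyset\ne S\subsetneq N$,
\[
\sigma(A)\subseteq\widehat\Xi^S(A):=\bigcup_{i\in S,\ j\in\Sc}\Big(W_{ij}^S(A)\setminus\Psi_{ij}^S(A)\Big).
\]
\end{theorem}

\begin{proof}
Let $Ax=\lambda x$ with $x\ne0$, and let $i\in S$ and $j\in\Sc$ maximize $|x_p|$ over $S$ and over $\Sc$, respectively. Then $(x_i,x_j)\ne(0,0)$, and we can write
\[
x_p=t_px_i\quad(p\in S),\qquad x_p=t_px_j\quad(p\in\Sc),\qquad\text{with all }|t_p|\le1
\]
(take $t_p=0$ whenever $x_p=0$). Rows $i$ and $j$ of $(A-\lambda I)x=0$ now read $\alpha x_i+\beta x_j=0$ and $\gamma x_i+\delta x_j=0$, where
\begin{align*}
\alpha&=(a_{ii}-\lambda)+\sum_{p\in S\setminus\{i\}}a_{ip}t_p,&
\beta&=a_{ij}+\sum_{p\in\Sc\setminus\{j\}}a_{ip}t_p,\\
\gamma&=a_{ji}+\sum_{p\in S\setminus\{i\}}a_{jp}t_p,&
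\delta&=(a_{jj}-\lambda)+\sum_{p\in\Sc\setminus\{j\}}a_{jp}t_p.
\end{align*}
This system has a nonzero solution, so
\begin{equation}\label{det}
\alpha\delta=\beta\gamma.
\end{equation}
Since $|t_p|\le1$, the triangle inequality gives
\begin{equation}\label{bounds}
\begin{aligned}
\big(|\lambda-a_{ii}|-r_i^S\big)_+&\le|\alpha|\le|\lambda-a_{ii}|+r_i^S,&\qquad
\big(2|a_{ij}|-r_i^{\Sc}\big)_+&\le|\beta|\le r_i^{\Sc},\\
\big(|\lambda-a_{jj}|-r_j^{\Sc}\big)_+&\le|\delta|\le|\lambda-a_{jj}|+r_j^{\Sc},&
\big(2|a_{ji}|-r_j^S\big)_+&\le|\gamma|\le r_j^S.
\end{aligned}
\end{equation}
Hence
\begin{align*}
\big(|\lambda-a_{ii}|-r_i^S\big)_+\big(|\lambda-a_{jj}|-r_j^{\Sc}\big)_+&\le|\alpha\delta|=|\beta\gamma|\le r_i^{\Sc}\,r_j^S,\\
\big(2|a_{ij}|-r_i^{\Sc}\big)_+\big(2|a_{ji}|-r_j^S\big)_+&\le|\beta\gamma|=|\alpha\delta|\le\big(|\lambda-a_{ii}|+r_i^S\big)\big(|\lambda-a_{jj}|+r_j^{\Sc}\big).
\end{align*}
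The first line says that $\lambda\in W_{ij}^S(A)$, and the second that $\lambda\notin\Psi_{ij}^S(A)$.
\end{proof}

Intersecting over $S$, and including Melman's set, gives the CKV inclusion-exclusion set $\Xi(A)$.

\begin{corollary}[{\cite[Corollary~3.2]{CMP}}]\label{cor}
For every $A\in\C^{n\times n}$,
\[
\sigma(A)\subseteq\Xi(A):=\Omega(A)\cap\bigcap_{\emptyset\ne S\subsetneq N}\widehat\Xi^S(A).
\]
\end{corollary}

\begin{proof}
Only Melman's inclusion $\sigma(A)\subseteq\Omega(A)$ \cite{Mel} remains, and we recall its proof. Let $Ax=\lambda x$ with $x_i=1=\max_p|x_p|$. Row $i$ gives $|\lambda-a_{ii}|\le r_i$. For $k\ne i$, solving row $k$ for $a_{ki}$ gives $|a_{ki}|\le|\lambda-a_{kk}|+r_k-|a_{ki}|$.
\end{proof}

\section{Comparisons with existing proofs}

The proof in \cite{CMP} uses the same two rows, but takes absolute values at once. In our notation, it assumes that $|x_i|\ge|x_j|$ and derives four inequalities between $|x_i|$ and $|x_j|$. Two come from isolating the diagonal terms of the rows, and two more from isolating the terms $a_{ij}x_j$ and $a_{ji}x_i$. These are multiplied in pairs and divided by $|x_i||x_j|$. The division makes a second argument necessary when $x_j=0$, both for the inclusion and for the exclusion. Finally, the initial assumption is removed by exchanging $S$ and $\Sc$. The proofs for the Brauer set in \cite{LLL} likewise multiply inequalities and treat a vanishing component separately. So does the $S$-type inclusion theorem for tensors in \cite{LJL}, where a largest component is already chosen in each of $S$ and $\Sc$.

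In Section~3 each row is written down once, and the two parts of the partition play equal roles. Identity \eqref{det} needs only $(x_i,x_j)\ne(0,0)$, so there is no division by $|x_i||x_j|$ and no degenerate case. The exclusion has no argument of its own: it is the inclusion with the two sides of \eqref{det} interchanged. The positive parts in the definitions appear simply because a modulus is nonnegative.

Reduction to a small matrix has precedents. Kolotilina's $PM$- and $PH$-matrices (see \cite{Kol}) are defined through aggregated matrices, formed by choosing one row in each block of a partition and summing its entries over the blocks of columns. Our coefficients $\alpha,\beta,\gamma,\delta$ are sums of this kind, with complex weights taken from the eigenvector. Combining two rows algebraically before estimating is also the idea behind Melman's alternative to the Brauer set \cite{MelB}, which is a different region.

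\section{Remarks on the sets $\widehat\Xi^S(A)$}

The proof explains the shape of the localization set. Fix $i\in S$ and $j\in\Sc$, and replace $\lambda$ in \eqref{bounds} by any $z\in\C$. The values of $|\alpha\delta|$ allowed by these bounds form an interval $[a,b]$, and those of $|\beta\gamma|$ form an interval $[c,d]$. By definition, $z\in W_{ij}^S(A)$ means $a\le d$, and $z\notin\Psi_{ij}^S(A)$ means $c\le b$. Thus $W_{ij}^S(A)\setminus\Psi_{ij}^S(A)$ is exactly the set of $z$ for which the two intervals meet.

In particular, each exclusion region is tied to its own pair of indices. For plotting, \cite[Section~5]{CMP} restates $\widehat\Xi^S(A)$, when $2\le|S|\le n-2$, as the whole union of the regions $W_{ij}^S(A)$ with one region $\Psi_{k\ell}^S(A)$ removed, where $2|a_{k\ell}|>r_k^{\Sc}$ and $2|a_{\ell k}|>r_\ell^S$. That restatement is not equivalent to Theorem~\ref{main}, and it can lose eigenvalues.

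\begin{example}
Take $S=\{1,2\}$ and
\[
A=\begin{bmatrix}0&0&1&0\\0&0&0&0\\1&0&0&0\\0&0&0&0\end{bmatrix},\qquad\sigma(A)=\{-1,0,1\}.
\]
The only pair $(k,\ell)\in S\times\Sc$ as above is $(1,3)$, and $\Psi_{13}^S(A)=\{z:|z|<1\}$ contains the eigenvalue $0$. Theorem~\ref{main} captures this eigenvalue through another pair, since $W_{24}^S(A)\setminus\Psi_{24}^S(A)=\{0\}$.
\end{example}

\section{Polynomial case}

Let $P(\lambda)=A_m\lambda^m+\dots+A_1\lambda+A_0$ have coefficients in $\C^{n\times n}$ with $A_m\ne0$. Assume that $P$ is regular, that is, $\det P(\lambda)\not\equiv0$. Write $P(\infty):=A_m$, the value at $0$ of the reverse polynomial. The finite and infinite eigenvalues of $P$ are then the points $\mu\in\C\cup\{\infty\}$ at which $P(\mu)$ is singular. As in \cite{CMP}, the localization set and the theorem are transferred pointwise. Put
\[
\Xi(P):=\big\{\mu\in\C\cup\{\infty\}:\ 0\in\Xi(P(\mu))\big\}.
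\]

\begin{theorem}[{\cite[Theorem~6.2]{CMP}}]
For a regular matrix polynomial $P$, the set $\Xi(P)$ contains every eigenvalue of $P$, finite or infinite.
\end{theorem}

\begin{proof}
If $P(\mu)$ is singular, then $0\in\sigma(P(\mu))\subseteq\Xi(P(\mu))$ by Corollary~\ref{cor}.
\end{proof}

\section{Conclusions}

For every nonempty proper subset $S$ of the indices, an eigenvector produces a singular $2\times2$ matrix whose entries are bounded above and below in terms of partial row sums. The equality of its diagonal and off-diagonal products gives both halves of the $S$-SDD inclusion-exclusion theorem, for the same pair of indices and whether or not the eigenvector vanishes on $S$ or on $\Sc$.

\begin{thebibliography}{99}

\bibitem{Bra} A. Brauer, Limits for the characteristic roots of a matrix II, \emph{Duke Math. J.} 14 (1947), 21--26.

\bibitem{CKV} Lj. Cvetkovi\'c, V. Kosti\'c and R. S. Varga, A new Ger\v sgorin-type eigenvalue inclusion set, \emph{Electron. Trans. Numer. Anal.} 18 (2004), 73--80.

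\bibitem{CMP} Lj. Cvetkovi\'c, C. Michailidou and I. Prodanovi\'c, Improved inclusion-exclusion eigenvalue localization sets for matrices and matrix polynomials, arXiv:2609.06538 (2026).

\bibitem{DZ} L. S. Dashnic and M. S. Zusmanovich, On some regularity criteria for matrices and the localization of their spectra (in Russian), \emph{Zh. Vychisl. Mat. Mat. Fiz.} 10 (1970), 1092--1097.

\bibitem{Ger} S. Ger\v sgorin, \"Uber die Abgrenzung der Eigenwerte einer Matrix, \emph{Izv. Akad. Nauk SSSR} (1931), 749--754.

\bibitem{Kol} L. Yu. Kolotilina, Bounds for the inverses of $PM$- and $PH$-matrices, \emph{J. Math. Sci. (N.Y.)} 165 (2010), 537--555.

\bibitem{LJL} C. Li, A. Jiao and Y. Li, An $S$-type eigenvalue localization set for tensors, arXiv:1510.05207 (2015).

\bibitem{LLL} S. Li, C. Li and Y. Li, Exclusion sets for eigenvalues of matrices, arXiv:1705.01758 (2017).

\bibitem{MelB} A. Melman, An alternative to the Brauer set, \emph{Linear Multilinear Algebra} 58 (2010), 377--385.

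\bibitem{Mel} A. Melman, Gershgorin disk fragments, \emph{Math. Mag.} 83 (2010), 123--129.

\bibitem{Sch} H. Schneider, Regions of exclusion for the latent roots of a matrix, \emph{Proc. Amer. Math. Soc.} 5 (1954), 320--322.

\bibitem{Var} R. S. Varga, \emph{Ger\v sgorin and His Circles}, Springer, Berlin, 2004.

\bibitem{ZS} J. Zhao and L. She, Exclusion sets in Dashnic-Zusmanovich localization sets, \emph{J. Inequal. Appl.} (2019); result as described in \cite[Section~2.2]{CMP}.

\end{thebibliography}

\end{document}
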